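# Sharp Kantorovich type existence theorems for corank one systems satisfying Häußler's condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Häußler's condition, with a constant $\kappa<1$, is a standard hypothesis in the semilocal analysis of the Gauss–Newton method. The known criteria bound the Kantorovich number $h=\alpha\beta K$ by a quantity that vanishes as $\kappa\to1$. We ask how large $h$ may be if only the existence of a zero of $F'(\cdot)^\dagger F(\cdot)$ is required. For Lipschitz derivatives of constant corank one, the classical bound $h\le1/2$ suffices for every $\kappa<1$, provided that the hypotheses hold on a ball of radius $(1+3\kappa)t^*/(1-\kappa)$, where $t^*$ is Kantorovich's radius. If they hold only on the usual ball of radius $1/(\beta K)$, the exact threshold is $(1-\kappa^2)/2$, and below it the exact existence radius is $t^*/(1-\kappa)$. In corank two the first statement fails for every $\kappa>0$ and the second for small $\kappa>0$. In every corank the threshold on the usual ball is at least $(1-\kappa)/(2-\kappa)$.

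*Keywords:* Gauss–Newton method; Häußler's condition; Kantorovich theorem; Majorizing function; Best possible constant

## 1. Introduction

Let $D\subseteq\mathbb R^n$ be open and convex, let $F:D\to\mathbb R^m$ have a locally Lipschitz derivative, and consider the system $F(x)=0$. All norms are Euclidean. When $F'$ is not invertible, the usual substitute for Newton's method is the Gauss–Newton method (GNM)

$$x_{k+1}=x_k-F'(x_k)^\dagger F(x_k),\qquad k=0,1,\dots,\tag{1.1}$$

where $\dagger$ denotes the Moore–Penrose inverse. Its fixed points are the zeros of $F'(\cdot)^\dagger F(\cdot)$, that is, the critical points of $\|F\|^2$. We call them *stationary points*. Semilocal theorems usually assume that

$$\operatorname{rank}F'(x)\le\operatorname{rank}F'(x_0)\quad\text{for each }x\in D,\tag{1.2}$$

$$\|F'(x)-F'(y)\|\le K\|x-y\|\quad\text{for each }x,y\in D,\tag{1.3}$$

and are expressed in terms of

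$$\alpha=\|F'(x_0)^\dagger F(x_0)\|,\qquad\beta=\|F'(x_0)^\dagger\|,\qquad h=\alpha\beta K.$$

For invertible $F'(x_0)$, Kantorovich's theorem [10] requires $h\le1/2$ and gives a zero within the distance

$$t^*=\frac{\rho}{\beta K},\qquad\text{where }\rho=1-\sqrt{1-2h}.\tag{1.4}$$

For singular systems one must also control the *residual* $r(x)=(I-F'(x)F'(x)^\dagger)F(x)$. Häußler [8] used the condition

$$\|F'(y)^\dagger r(x)\|\le\kappa\|x-y\|\quad\text{for each }x,y\in D\tag{1.5}$$

with $\kappa<1$ (see also Deuflhard and Heindl [6]), and proved that GNM converges if $h\le(1-\kappa)^2/2$. Hu, Shen and Li [9] brought in a center Lipschitz constant $K_0$ and, already for $K_0=K$, enlarged this bound to

$$\Delta=\frac{(1-\kappa)^2}{\kappa^2-\kappa+1+\sqrt{2\kappa^2-2\kappa+1}}.$$

Their theorem was extended to more general Lipschitz conditions in [7,11], and its criterion was weakened in [1,2]. To our knowledge, these criteria all come from an estimate of each step by the preceding one. Thus (1.5) is assumed for all pairs of points, but the criterion uses it only for consecutive iterates.

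This suggests a question. If (1.5) is used in full, how much of Kantorovich's constant $1/2$ must be given up to guarantee a stationary point? The answer depends on the *corank* $d=m-\operatorname{rank}F'(x_0)$. The case $d=1$ includes systems of $n+1$ equations with injective derivatives, square systems with one degeneracy, and both examples in [9].

In constant corank one, nothing need be given up. The condition $h\le1/2$ suffices for each $\kappa<1$ if $D$ contains the closed ball of radius $(1+3\kappa)t^*/(1-\kappa)$ about $x_0$ (Theorem 3.1). In corank two this is false for each $\kappa>0$, even if $D=\mathbb R^n$ (Example 4.1).

For $K_0=K$, the theorems of [8,9] work inside the ball of radius $1/(\beta K)$. To compare with them, let $H_d(\kappa)$ be the largest number such that, for systems of corank $d$ satisfying (1.2), (1.3) and (1.5) on $D=B(x_0,1/(\beta K))$, the inequality $h<H_d(\kappa)$ guarantees a stationary point in $D$. We prove that, for $0<\kappa<1$,

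$$H_1(\kappa)=\frac{1-\kappa^2}{2},\qquad\frac{1-\kappa}{2-\kappa}\le H_d(\kappa)\le\frac{1-\kappa^2}{2}\quad(d\ge2).\tag{1.6}$$

The last inequality is strict for small $\kappa$. The ratio of the lower to the upper bound is at least $8/9$ and tends to $1$ as $\kappa\to0$ and as $\kappa\to1$. For every $\kappa$, both bounds exceed what the step-by-step estimate can yield (Remark 4.1).

These are existence theorems. The stationary point is reached by the continuous Gauss–Newton method (cf. [4,5]) from a suitably chosen point. Convergence of the undamped iteration (1.1) is not claimed, and it can fail under the hypotheses of Theorem 3.1 (Remark 3.2).

## 2. Preliminaries

Throughout, (1.2) and (1.5) hold, $0<\kappa<1$, $\alpha>0$, and Lipschitz constants are taken positive. For $\kappa=0$ see [9, Corollary 3.1]. Open and closed balls are denoted by $B(x,R)$ and $\overline B(x,R)$.

We need the following standard facts (cf. [3,14]).

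**Proposition 2.1.** *Let $A$ and $B\ne0$ be $m\times n$ matrices.*

(i) *If $\operatorname{rank}A\le\operatorname{rank}B$ and $\|B^\dagger\|\|A-B\|<1$, then the ranks are equal and $\|A^\dagger\|\le\|B^\dagger\|/(1-\|B^\dagger\|\|A-B\|)$.*

(ii) *$\|BB^\dagger u\|\le\|B^\dagger\|\|B^Tu\|$ for each $u\in\mathbb R^m$.*

(iii) *The map $A\mapsto A^\dagger$ is locally Lipschitz on the set of matrices of a fixed rank.*

Replacing $F$ by $x\mapsto\beta^2KF(x_0+x/(\beta K))$ preserves $h$ and $\kappa$ and multiplies distances in $\mathbb R^n$ by $\beta K$. We may therefore assume that $x_0=0$, $\beta=K=1$ and $\alpha=h$, and we then call $F$ *normalized*. In this case $F'$ has constant rank on $D\cap B(0,1)$, and

$$\|F'(x)^\dagger\|\le\frac1{1-\|x\|}\quad\text{for each }x\in D\cap B(0,1).\tag{2.1}$$

Since $F(0)+F'(0)x_1=r(0)$, the first iterate satisfies

$$\|x_1\|=h,\qquad\|F(x_1)-r(0)\|\le h^2/2.\tag{2.2}$$

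Both (2.1) and (2.2) use (1.3) only with $y=x_0$.

Where $F'$ has constant rank, the continuous Gauss–Newton method

$$x'(t)=-F'(x(t))^\dagger F(x(t)),\qquad x(0)=y,\tag{2.3}$$

has a locally Lipschitz right-hand side. The next lemma majorizes the length of its trajectory by applying (1.5) to all pairs of points on it.

**Lemma 2.1.** *Suppose that $F'$ has constant rank on $D$ and that $\overline B(y,R)\subseteq D$. Let $\omega$ be a nondecreasing Lipschitz function on $[0,R]$ such that*

$$\|F'(z)^\dagger F(y)\|\le\kappa\|z-y\|+\omega(\|z-y\|)\quad\text{for each }z\in\overline B(y,R).\tag{2.4}$$

*Suppose that a continuous function $L:[0,\infty)\to[0,R)$ satisfies*

$$\kappa\int_0^te^{s-t}L(s)\,ds+\int_0^te^{-s}\omega(L(s))\,ds\le L(t)\quad\text{for each }t\ge0.\tag{2.5}$$

*Then the solution of (2.3) exists for all $t\ge0$ and converges to a stationary point in $\overline B(y,R)$.*

**Proof.** Let $\ell(t)=\int_0^t\|x'(s)\|\,ds$, and let $[0,T)$ be the maximal interval on which the solution exists and $\ell<R$. Since $\frac d{dt}F(x(t))=r(x(t))-F(x(t))$, we have

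$$F(x(t))=e^{-t}F(y)+\int_0^te^{s-t}r(x(s))\,ds.$$

Apply $F'(x(t))^\dagger$ and put $u(t)=\int_0^te^{s-t}\ell(s)\,ds$, so that $u'=\ell-u$. By (2.4) and (1.5),

$$\begin{aligned}\ell'(t)&\le e^{-t}\bigl(\kappa\ell(t)+\omega(\ell(t))\bigr)+\kappa\int_0^te^{s-t}(\ell(t)-\ell(s))\,ds\\&=e^{-t}\omega(\ell(t))+\kappa u'(t).\end{aligned}$$

Integrating and subtracting (2.5), we find that $g=\max\{\ell-L,0\}$ satisfies $g(t)\le(\kappa+\operatorname{Lip}\omega)\int_0^tg(s)\,ds$. Gronwall's inequality gives $\ell\le L$ on $[0,T)$.

If $T$ were finite, then $\ell\le\max_{[0,T]}L<R$ and the solution could be continued. Hence $T=\infty$. The trajectory has length at most $R$, so it converges to a point of $\overline B(y,R)$. The right-hand side of (2.3) is continuous and must vanish there. $\square$

We shall take for $L$ multiples of $E_\lambda(t)=1-e^{-\lambda t}$. Direct integration gives

$$\int_0^te^{s-t}E_\lambda(s)\,ds=\frac{E_\lambda(t)-\lambda E_1(t)}{1-\lambda}\qquad(0<\lambda<1).\tag{2.6}$$

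**Lemma 2.2.** *Suppose that $F'$ has constant rank on $D$. Let $a,b\ge0$ and $c>0$ satisfy $a+bc/(2-\kappa)\le c$. If $\overline B(y,c/(1-\kappa))\subseteq D$ and*

$$\|F'(z)^\dagger F(y)\|\le a+(\kappa+b)\|z-y\|\quad\text{for each }z\in D,\tag{2.7}$$

*then this ball contains a stationary point.*

**Proof.** Take $\omega(u)=a+bu$, $R=c/(1-\kappa)$ and $L=RE_{1-\kappa}$. By (2.6),

$$L(t)-\kappa\int_0^te^{s-t}L(s)\,ds=cE_1(t).$$

Since $L$ increases, its mean with weight $e^{-s}$ over $[0,t]$ is at most its mean over $[0,\infty)$, which is $c/(2-\kappa)$. Hence

$$\int_0^te^{-s}\omega(L(s))\,ds\le\Bigl(a+\frac{bc}{2-\kappa}\Bigr)E_1(t)\le cE_1(t),$$

and Lemma 2.1 applies. $\square$

## 3. Semilocal existence for systems of corank one

Our plan is to find $y\in\overline B(x_0,t^*)$ such that $F(y)$ is a combination of residuals with controlled nonnegative coefficients. Then (1.5) gives (2.7). Solving an inclusion $F(y)\in C$, with $C$ convex, under a Kantorovich condition goes back to Robinson [12]. Here $C$ grows along the way, and its regularity comes from the following lemma.

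**Lemma 3.1.** *Let $A$ be an $m\times n$ matrix of rank $m-1\ge1$, let $Q=I-AA^\dagger$, and let $0\le\ell<1$. Suppose that a unit vector $v$ satisfies*

$$\operatorname{dist}(u,\mathbb Rv)\le\|A^Tu\|+\ell\|u\|\quad\text{for each }u\in\mathbb R^m.\tag{3.1}$$

*If $\|A^Te\|<(1-\ell)\|e\|$ and $\langle e,v\rangle\ge0$, then*

$$\langle e,v\rangle\le(1+\sqrt\ell)\langle Qe,v\rangle.$$

**Proof.** Put $\sigma=1-\ell$. We may assume that $e=\nu\cos\phi+\zeta\sin\phi$, where $\phi\in[0,\pi/2]$ and $\nu\in\ker A^T$, $\zeta\in\operatorname{im}A$ are unit vectors. Let $p=\langle v,\nu\rangle$ and $q=\langle v,\zeta\rangle$. It is enough to show that

$$|q|\sin\phi\le\sqrt\ell\,|p|\cos\phi.\tag{3.2}$$

Indeed, (3.2) and $\langle e,v\rangle=p\cos\phi+q\sin\phi\ge0$ force $\langle Qe,v\rangle=p\cos\phi\ge0$, and the assertion follows.

Taking $u=\nu$ in (3.1) shows that $p\ne0$. Define $\theta\in[0,\pi/2)$ by $\tan\theta=|q|/|p|$, and let $a=\|A^T\zeta\|$. For $\psi\in[0,\pi/2]$, choose the signs in $u=\pm\nu\cos\psi\pm\zeta\sin\psi$ so that

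$$\langle u,v\rangle=\sqrt{p^2+q^2}\,\cos(\psi+\theta).$$

Then $\operatorname{dist}(u,\mathbb Rv)\ge\sin(\psi+\theta)$, and (3.1) gives

$$(\cos\theta-a)\sin\psi+\sin\theta\cos\psi\le\ell.$$

Maximizing over $\psi$ yields $\max\{\cos\theta-a,0\}^2+\sin^2\theta\le\ell^2$. Therefore

$$a\ge b:=\cos\theta-\sqrt{\ell^2-\sin^2\theta}>0.$$

Since $b^2-2b\cos\theta+1=\ell^2$, we have $b\ge\sigma$. Consequently,

$$2b\cos\theta=b^2+1-\ell^2\ge2\sigma,$$

$$4b^2\sin^2\theta=(b^2-\sigma^2)\bigl((1+\ell)^2-b^2\bigr)\le4\ell(b^2-\sigma^2).$$

Thus $\sigma^2\tan^2\theta\le\ell(b^2-\sigma^2)$. On the other hand, $b\sin\phi\le a\sin\phi=\|A^Te\|<\sigma$, so that $(b^2-\sigma^2)\sin^2\phi\le\sigma^2\cos^2\phi$. Together these give $\tan^2\theta\sin^2\phi\le\ell\cos^2\phi$, which is (3.2). $\square$

We can now state the main theorem. Recall that $\rho$ and $t^*$ are given by (1.4).

**Theorem 3.1.** *Suppose that $\operatorname{rank}F'(x)=m-1$ for each $x\in D$, that (1.3) and (1.5) hold, and that $h\le1/2$.*

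(i) *If $\overline B\bigl(x_0,\frac{1+3\kappa}{1-\kappa}t^*\bigr)\subseteq D$, then this ball contains a stationary point.*

(ii) *If $\overline B\bigl(x_0,\frac{t^*}{1-\kappa}\bigr)\subseteq D$ and*

$$2\rho\le(2-\kappa)(h+\sqrt h),\tag{3.3}$$

*then this smaller ball contains a stationary point.*

**Proof.** Let $F$ be normalized and put $\varphi(t)=t^2/2-t+h$, so that $\varphi(\rho)=0$ and $\varphi(h)=h^2/2$. Let $M$ be the maximum of $\|F'\|$ on $\overline B(0,\rho)$. Fix an integer $N\ge1$ and set

$$\delta=\frac{\rho-h}N,\qquad\ell_k=h+k\delta,\qquad\tau_k=1+\sqrt{\ell_k}\qquad(0\le k\le N).$$

Starting from $y_0=x_1$, we define $y_1,\dots,y_N$ as follows. Given $y_0,\dots,y_k$, let

$$C_k=\operatorname{conv}\{0,\ r(0),\ \tau_0r(y_0),\dots,\tau_kr(y_k)\}.$$

Let $w_k$ be the point of $C_k$ nearest to $F(y_k)$, and write $e_k=F(y_k)-w_k$ and $A_k=F'(y_k)$. For $k<N$ put

$$y_{k+1}=y_k-\delta\,\frac{A_k^Te_k}{\|A_k^Te_k\|},$$

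or $y_{k+1}=y_k$ if $A_k^Te_k=0$. Clearly,

$$\|y_k\|\le\ell_k\le\rho,\qquad\|y_k-y_j\|\le\ell_k-\ell_j\quad(j\le k).\tag{3.4}$$

*Step 1.* We claim that

$$\|A_k^Te_k\|\ge(1-\ell_k)\|e_k\|\quad\text{for each }k<N.\tag{3.5}$$

Note that $\ell_k<1$. Let $x$ be one of the points $0,y_0,\dots,y_k$, and let $v$ be a unit vector spanning $\ker F'(x)^T$. By (2.1) and Proposition 2.1(ii), for each $u\in\mathbb R^m$,

$$(1-\|x\|)\operatorname{dist}(u,\mathbb Rv)\le\|F'(x)^Tu\|\le\|A_k^Tu\|+\|x-y_k\|\|u\|.$$

Since $\|x\|+\|x-y_k\|\le\ell_k$ by (3.4), condition (3.1) holds with $A=A_k$ and $\ell=\ell_k$. Every generator of $C_k$ is a nonnegative multiple of such a vector $v$.

Suppose that (3.5) fails, and let $Q=I-A_kA_k^\dagger$. The point $w_k$ maximizes $\langle e_k,\cdot\rangle$ on $C_k$, and $0\in C_k$. Hence $w_k$ is a convex combination of generators $g$ with $\langle e_k,g\rangle=\langle e_k,w_k\rangle\ge0$. Lemma 3.1 gives $\langle e_k,g\rangle\le\tau_k\langle Qe_k,g\rangle$ for each of them. Using $Qw_k=r(y_k)-Qe_k$ and $\tau_kr(y_k)\in C_k$, we obtain

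$$\begin{aligned}\langle e_k,w_k\rangle\le\tau_k\langle Qe_k,w_k\rangle&=\langle e_k,\tau_kr(y_k)\rangle-\tau_k\|Qe_k\|^2\\&\le\langle e_k,w_k\rangle-\tau_k\|Qe_k\|^2.\end{aligned}$$

Thus $Qe_k=0$. But then (2.1) and Proposition 2.1(ii) imply (3.5), a contradiction.

*Step 2.* We show that $\|e_k\|\le M\sqrt\delta$ for some $k\le N$. Suppose not. By (3.5), for $k<N$,

$$\|e_k+A_k(y_{k+1}-y_k)\|^2\le\|e_k\|^2-2\delta(1-\ell_k)\|e_k\|+M^2\delta^2.$$

Since $w_k\in C_{k+1}$, the concavity of the square root and (1.3) give

$$\begin{aligned}\|e_{k+1}\|\le\|F(y_{k+1})-w_k\|&\le\|e_k\|-\delta(1-\ell_k)+\frac{M^2\delta^2}{2\|e_k\|}+\frac{\delta^2}2\\&\le\|e_k\|+\varphi(\ell_{k+1})-\varphi(\ell_k)+\tfrac12M\delta^{3/2}.\end{aligned}$$

By (2.2), $\|e_0\|\le\varphi(\ell_0)$. Summing and using $N\delta\le1$, we get $\|e_N\|\le\frac12M\sqrt\delta$, a contradiction.

*Step 3.* Let $\gamma=4$ in case (i) and $\gamma=1$ in case (ii). Put $c=\gamma\kappa\rho$ and consider the compact triangle

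$$\mathcal T=\Bigl\{(a,b):a,b\ge0,\ a+\frac{bc}{2-\kappa}\le c\Bigr\}.$$

Take $k$ from Step 2. By (1.5) and (3.4), each generator $g$ of $C_k$ satisfies

$$\|F'(z)^\dagger g\|\le a+(\kappa+b)\|z-y_k\|\quad\text{for each }z\in D.\tag{3.6}$$

Here $(a,b)=(\kappa\rho,0)\in\mathcal T$ for $g=0$ and $g=r(0)$. For $g=\tau_jr(y_j)$ we may take

$$(a,b)=\bigl(\kappa(1+s)(\rho-s^2),\ \kappa s\bigr),\qquad s=\sqrt{\ell_j}\in[\sqrt h,\sqrt\rho].$$

This pair belongs to $\mathcal T$ if and only if

$$(1+s)(\rho-s^2)+\frac{\gamma\kappa\rho s}{2-\kappa}\le\gamma\rho.\tag{3.7}$$

For $\gamma=4$, since $\rho\le1$, the left-hand side is at most $\rho(1+s)^2(1-s)+4\rho s\le4\rho$. For $\gamma=1$, (3.7) is equivalent to $2\rho\le(2-\kappa)(s+s^2)$, which follows from (3.3).

By convexity, (3.6) holds for $g=w_k$ and some $(a,b)\in\mathcal T$. Now let $N\to\infty$ along a subsequence for which the selected points $y_k$ and the pairs $(a,b)$ converge. Since $\|F(y_k)-w_k\|\le M\sqrt\delta\to0$, we obtain $y\in\overline B(0,\rho)$ and $(a,b)\in\mathcal T$ satisfying (2.7). Lemma 2.2 gives a stationary point of norm at most $\rho+\gamma\kappa\rho/(1-\kappa)$. This is the asserted radius in both cases. $\square$

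**Remark 3.1.** Condition (3.3) holds in each of the following cases:

$$h\le\frac{1-\kappa^2}2;\qquad\kappa\le\frac13;\qquad h\le\frac13.$$

In the first case $\rho\le1-\kappa$, so that

$$(2-\kappa)(h+\sqrt h)\ge2(1+\rho)h=\rho(2+\rho-\rho^2)\ge2\rho.$$

For the other two, note that $(h+\sqrt h)/\rho=1-\rho/2+\sqrt{1/\rho-1/2}$ decreases as $h$ increases. It exceeds $6/5$ at $h=1/2$ and exceeds $2$ at $h=1/3$. We do not know whether (3.3) can be dropped from part (ii).

Under the rank hypothesis used in [8,9], the theorem takes the following form.

**Corollary 3.1.** *Suppose that (1.2), (1.3) and (1.5) hold and that $\operatorname{rank}F'(x_0)=m-1$. If*

$$\alpha\beta K<\frac{1-\kappa^2}2\qquad\text{and}\qquad\overline B\Bigl(x_0,\frac{t^*}{1-\kappa}\Bigr)\subseteq D,$$

*then this ball contains a stationary point. In particular, $H_1(\kappa)\ge(1-\kappa^2)/2$.*

**Proof.** The first inequality means that $t^*/(1-\kappa)<1/(\beta K)$. The rank is constant on $D\cap B(x_0,1/(\beta K))$ by Proposition 2.1(i). Apply Theorem 3.1(ii) and Remark 3.1 on this set. $\square$

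The next example shows that neither the radius nor the constant can be improved.

**Example 3.1.** Let $f:\mathbb R\to\mathbb R$ have a $1$-Lipschitz derivative with $f'\ge\sigma>0$. Let $u$ be $\kappa'\sigma$-Lipschitz with compact support, where $0<\kappa'<\kappa$. For large $M$ define

$$F=(f,G)^T,\qquad G(x)=M+\frac1M\int_0^xf'(t)u(t)\,dt.\tag{3.8}$$

Then $F'=f'\cdot(1,u/M)^T$ has rank one, and its Lipschitz constant is at most $1+O(M^{-2})$. A direct calculation gives

$$F'(x)^\dagger F(x)=\frac{f(x)+u(x)G(x)/M}{f'(x)(1+u(x)^2/M^2)},\tag{3.9}$$

$$F'(y)^\dagger r(x)=\frac{G(x)/M-f(x)u(x)/M^2}{(1+u(x)^2/M^2)(1+u(y)^2/M^2)}\cdot\frac{u(y)-u(x)}{f'(y)}.$$

The first factor in the last formula tends to $1$ uniformly as $M\to\infty$. Hence (1.5) holds on $\mathbb R$ for large $M$.

Now let $0<h'<h\le1/2$, and put $\rho'=1-\sqrt{1-2h'}$, $\sigma=1-\rho'$ and $\Lambda=\rho'/(1-\kappa')$. Choose

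$$f(0)=-h',\qquad f'(x)=\min\{1,\max\{1-x,\sigma\}\},$$

$$u(x)=-\kappa'\sigma\max\{0,\Lambda-|x-\Lambda|\}.$$

At $x_0=0$ we have $\alpha=h'$ and $\beta=1$. For large $M$, (1.3) holds with $K=h/h'>1$, so that $\alpha\beta K=h$.

The function $f+u$ is strictly increasing. Since $f(x)=\sigma(x-\rho')$ for $x\ge\rho'$, its zero is $\Lambda$. The numerator in (3.9) tends to $f+u$ uniformly, so all stationary points tend to $\Lambda$ as $M\to\infty$. Finally, $\beta K\Lambda\to\rho/(1-\kappa)$ as $h'\to h$ and $\kappa'\to\kappa$.

Thus, for every $h\le1/2$ and every $\kappa$, no radius smaller than $t^*/(1-\kappa)$ is valid. If $h>(1-\kappa^2)/2$, then $\rho/(1-\kappa)>1$, and we obtain a system with no stationary point in $\overline B(x_0,1/(\beta K))$. Hence $H_1(\kappa)=(1-\kappa^2)/2$. Appending zero components to $F$ gives $H_d(\kappa)\le(1-\kappa^2)/2$ for every $d\ge1$.

**Remark 3.2.** The hypotheses of Theorem 3.1 do not imply the convergence of (1.1). In (3.8), let $f$ be odd with $f'(x)=1+\max\{b-|x|,0\}$, where $b=\frac94(1-\kappa)$. Let $\sigma=1$, and let $u$ be odd with $u(x)=\kappa'x$ on $[-b,b]$.

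The quotient $F'(x)^\dagger F(x)/x$ is even and tends to $1+\kappa'/(1+b)<2$ as $x\to0$. Its value at $b$ tends to $1+b/2+\kappa'$ as $M\to\infty$, and this exceeds $2$ for $\kappa'$ close to $\kappa$. So the quotient equals $2$ at some $x_0\in(0,b)$, and GNM alternates between $x_0$ and $-x_0$. Here $\alpha=2x_0$ and $\beta\le1$. For large $M$ we get $h<5(1-\kappa)$, which is less than $1/2$ if $\kappa>0.9$.

## 4. Semilocal existence for systems of arbitrary corank

In this section the corank is unrestricted, and (1.3) is replaced by the center Lipschitz condition

$$\|F'(x)-F'(x_0)\|\le K_0\|x-x_0\|\quad\text{for each }x\in D.\tag{4.1}$$

The derivative is still locally Lipschitz, but no constant other than $K_0$ enters. For nonsingular systems, the sufficiency of a center condition for existence is well known (cf. [13]).

**Theorem 4.1.** *Suppose that (1.2), (1.5) and (4.1) hold and that*

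$$h_0:=\alpha\beta K_0<\frac{1-\kappa}{2-\kappa}.$$

*Then*

$$\hat t:=\frac{(2-3h_0)\,\alpha}{2(1-\kappa)(1-h_0)^2-h_0^2}$$

*lies in $(0,1/(\beta K_0))$. If $\overline B(x_0,\hat t)\subseteq D$, then the solution of (2.3) starting at $y=x_1$ converges to a stationary point in this ball.*

**Proof.** Normalize $F$ with $K_0$ in place of $K$. Put

$$q=\frac{h_0}{1-h_0},\qquad S=\frac{2\kappa q+q^2}{2(1-\kappa)-q^2},\qquad R=(1-h_0)S.$$

The hypothesis says that $q<1-\kappa$. Hence $q(q+\kappa)<1-\kappa$, which gives $0<S<1$. Moreover,

$$h_0+R=\frac{q+S}{1+q}=\frac{q(2-q)}{2(1-\kappa)-q^2}=\hat t,$$

so $0<\hat t<1$. We may therefore replace $D$ by $D\cap B(0,1)$, where the rank is constant. By (1.5), (2.1) and (2.2), condition (2.4) holds with $y=x_1$ and

$$\omega(u)=\kappa h_0+\frac{h_0^2}{2(1-h_0-u)}.$$

Take $L=RE_\lambda$ with $\lambda=1/(1+S)$. By the convexity of the exponential function,

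$$1-SE_\lambda(s)=(1-S)+Se^{-\lambda s}\ge e^{-S\lambda s}=e^{-(1-\lambda)s}.$$

It follows that

$$\frac1{1-h_0}\int_0^te^{-s}\omega(L(s))\,ds\le\kappa qE_1(t)+\frac{q^2}2(1+S)E_\lambda(t),$$

while (2.6) gives

$$\frac\kappa{1-h_0}\int_0^te^{s-t}L(s)\,ds=\kappa(1+S)E_\lambda(t)-\kappa E_1(t).$$

Since $q<1$ and $E_1\ge E_\lambda$, the sum of the two right-hand sides is at most

$$\Bigl(\kappa S+\kappa q+\frac{q^2}2(1+S)\Bigr)E_\lambda(t)=SE_\lambda(t)=\frac{L(t)}{1-h_0}.$$

Thus (2.5) holds, and Lemma 2.1 completes the proof. $\square$

Taking $K_0=K$ gives the lower bound for $H_d$ in (1.6). Its ratio to the upper bound is $2/((2-\kappa)(1+\kappa))\ge8/9$. In particular, $H_d(\kappa)\sim1-\kappa$ as $\kappa\to1$, for every $d\ge1$.

**Remark 4.1.** For normalized $F$ with $K_0=K$, the step-by-step estimate [9, (3.13)] leads to the majorizing sequence

$$t_0=0,\quad t_1=h,\quad t_{k+1}-t_k=\kappa(t_k-t_{k-1})+\frac{(t_k-t_{k-1})^2}{2(1-t_k)}.$$

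The numbers $\eta_k=(t_{k+1}-t_k)/(1-t_k)$ satisfy $\eta_0=h$ and

$$\frac{\eta_{k+1}}{\eta_k}=\frac{\kappa}{1-\eta_k}+\frac{\eta_k}{2(1-\eta_k)^2}.$$

The right-hand side increases with $\eta_k$ and equals $1$ at

$$\bar h=\frac{5-2\kappa-\sqrt{4\kappa^2-4\kappa+9}}4.$$

For $h>\bar h$, the numbers $\eta_k$ therefore grow at least geometrically until $t_{k+1}\ge1$, and the sequence breaks down. No criterion derived from it can go beyond $\bar h$. For $h=(1-\kappa)/(2-\kappa)$ one finds $\eta_1=(1-\kappa^2)/2>\eta_0$, so $\bar h<(1-\kappa)/(2-\kappa)$. The table compares the resulting conditions for existence.

| $\kappa$ | Häußler [8] | $\Delta$ of [9] | $\bar h$ | Theorem 4.1 | $H_1(\kappa)$ |
|---|---|---|---|---|---|
| 0.2 | 0.3200 | 0.3845 | 0.4272 | 0.4444 | 0.4800 |
| 0.5 | 0.1250 | 0.1716 | 0.2929 | 0.3333 | 0.3750 |
| 0.9 | 0.0050 | 0.0055 | 0.0652 | 0.0909 | 0.0950 |

Our last example shows that the restriction to corank one in Section 3 is necessary.

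**Example 4.1.** Choose a smooth function $V$, supported in a compact interval $J\subset(-1,1)$, such that

$$V(0)=1,\qquad\mu:=\int_0^1(1-x)V'(x)^2\,dx<\frac12.$$

On $[0,1]$ one may take a smoothing of $\max\{0,1+\frac13\ln(1-x)\}$, for which the integral is $1/3$. For small $\varepsilon>0$ define

$$a(x)=1-\int_0^x\sqrt{1-\varepsilon^2V'(t)^2}\,dt\quad(x\le1),\qquad a(x)=\delta e^{(1-x)/\delta}\quad(x>1),$$

where $\delta=a(1)>0$ is $O(\varepsilon^2)$. Put

$$f(x)=-\int_x^\infty a(t)\,dt,\qquad g(x)=\varepsilon\int_0^xV(t)\,dt,\qquad s=-\frac fa>0,\qquad q=gg'+sg'^2.$$

On $J$, the functions $1/a$, $s$ and $s'$ are bounded uniformly in $\varepsilon$. Hence $q$ is supported in $J$ and is $O(\varepsilon^2)$ in the $C^1$ norm. Let $G$ solve

$$G'=-\frac{2q}{G+\sqrt{G^2-4sq}},\qquad G(0)=1.$$

For small $\varepsilon$ the solution exists on $\mathbb R$. Its derivatives $G'$ and $G''$ are supported in $J$ and are $O(\varepsilon^2)$, and $sG'^2+GG'+q=0$.

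Define $F=(f,g,G)^T:\mathbb R\to\mathbb R^3$. Since $f'=a>0$, the corank is two everywhere. By the last identity, the vector

$$F+sF'=(0,\ g+sg',\ G+sG')^T$$

is orthogonal to $F'$. It therefore equals $r$, and $F'(x)^\dagger F(x)=-s(x)\ne0$ for each $x$. So $F$ has no stationary point.

The second and third components of $r$ are $O(\varepsilon)$ and $O(1)$, uniformly on $\mathbb R$. Hence

$$\langle r(x),F'(y)\rangle=\langle r(x),F'(y)-F'(x)\rangle=O(\varepsilon^2)|x-y|.$$

The left-hand side vanishes for $y\notin J$, and $\|F'\|\ge a$ is bounded away from zero on $J$. Thus (1.5) holds on $\mathbb R$ with $\kappa=C\varepsilon^2$, where $C$ does not depend on $\varepsilon$.

Finally, $a'^2+g''^2\le1$, so (1.3) holds with $K=1+O(\varepsilon^4)$. At $x_0=0$,

$$\alpha=s(0)=\frac12+\frac{\mu\varepsilon^2}2+O(\varepsilon^4),\qquad\beta=1-\frac{\varepsilon^2}2+O(\varepsilon^4),$$

and therefore

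$$h=\frac12-\frac{1-2\mu}4\,\varepsilon^2+O(\varepsilon^4)<\frac12.$$

Zero components may again be appended. Consequently, for every $\kappa>0$ and every $d\ge2$, the condition $h<1/2$ does not guarantee a stationary point, even if the rank is constant and the hypotheses hold on the whole space. Moreover, there is $c_0>0$ such that

$$H_d(\kappa)\le\frac12-c_0\kappa<H_1(\kappa)$$

for all $d\ge2$ and all sufficiently small $\kappa>0$. The exact value of $H_d(\kappa)$ for $d\ge2$ remains open.

## References

[1] I.K. Argyros, S. George, Expanding the applicability of the Gauss–Newton method for a certain class of systems of equations, J. Numer. Anal. Approx. Theory 45 (2016) 3–13.

[2] I.K. Argyros, S. Hilout, On the solution of systems of equations with constant rank derivatives, Numer. Algorithms 57 (2011) 235–253.

[3] A. Ben-Israel, T.N.E. Greville, Generalized Inverses: Theory and Applications, second ed., Springer, New York, 2003.

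[4] H.G. Bock, J. Gutekunst, A. Potschka, M.E. Suárez Garcés, A flow perspective on nonlinear least-squares problems, Vietnam J. Math. 48 (2020) 987–1003.

[5] P. Deuflhard, Newton Methods for Nonlinear Problems, Springer, Berlin, 2004.

[6] P. Deuflhard, G. Heindl, Affine invariant convergence theorems for Newton's method and extensions to related methods, SIAM J. Numer. Anal. 16 (1979) 1–10.

[7] M.L.N. Gonçalves, P.R. Oliveira, Convergence of the Gauss–Newton method for a special class of systems of equations under a majorant condition, Optimization 64 (2015) 577–594.

[8] W.M. Häußler, A Kantorovich-type convergence analysis for the Gauss–Newton-method, Numer. Math. 48 (1986) 119–125.

[9] N. Hu, W. Shen, C. Li, Kantorovich's type theorems for systems of equations with constant rank derivatives, J. Comput. Appl. Math. 219 (2008) 110–122.

[10] L.V. Kantorovich, G.P. Akilov, Functional Analysis, second ed., Pergamon Press, Oxford, 1982.

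[11] C. Li, N. Hu, J. Wang, Convergence behavior of Gauss–Newton's method and extensions of the Smale point estimate theory, J. Complexity 26 (2010) 268–295.

[12] S.M. Robinson, Extension of Newton's method to nonlinear functions with values in a cone, Numer. Math. 19 (1972) 341–347.

[13] X. Wang, Convergence of Newton's method and inverse function theorem in Banach space, Math. Comp. 68 (1999) 169–186.

[14] P.-Å. Wedin, Perturbation theory for pseudo-inverses, BIT 13 (1973) 217–232.
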